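# How curved strips lose their curvature in the Cheeger limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first Dirichlet eigenvalue of the $p$-Laplacian in a closed or infinite curved strip depends on the curvature, while the Cheeger constant, which corresponds to $p=1$, does not. We determine how the dependence disappears. In a curved annulus it is linear in $p-1$, and the coefficient is an entropy of the curvature. In an infinite strip of finite bending energy it is super-exponentially small, with a sharp rate given by the same entropy. In an eventually straight semi-infinite strip it vanishes identically for $p$ near $1$. We also show that the Schrödinger operator describing thin strips for $p=2$ persists, with other coefficients, down to $p=3/2$, where a different law takes over.

## 1 Introduction

For an open set $\Omega\subseteq\mathbb R^2$ and $p>1$, let
$$
\lambda_p(\Omega):=\inf_{0\ne u\in W^{1,p}_0(\Omega)}\frac{\int_\Omega|\nabla u|^p}{\int_\Omega|u|^p},\qquad h(\Omega):=\inf_{E\subseteq\Omega}\frac{P(E)}{|E|}.
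$$
We call $\lambda_p$ the *first eigenvalue* even when it is not attained, and $h$ is the *Cheeger constant*. Let $\Omega_{\Gamma,a}$ be the strip of half-width $a$ about a curve $\Gamma$ of curvature $\kappa$ (see Section 1.1). The straight strip has first eigenvalue $a^{-p}\Lambda_p$, where $\Lambda_p=(p-1)\big(\frac{\pi}{p\sin(\pi/p)}\big)^p$. The effect of the curvature is therefore measured by the scale-invariant *gap*
$$
\delta_p:=\Lambda_p-a^p\lambda_p(\Omega_{\Gamma,a}).
$$

**Theorem 1 (General known facts).**

1. *If $\Omega$ is a bounded Lipschitz domain, then $\lambda_p(\Omega)\to h(\Omega)$ as $p\to1$.*
2. *If $\Gamma$ is closed, infinite or semi-infinite, then $h(\Omega_{\Gamma,a})=1/a$.*
3. *If $\Gamma$ is infinite and $\kappa\not\equiv0$ is smooth and compactly supported, then $\delta_p>0$ for every $p>1$.*
4. *For such a curve, $\delta_2/a^2\to e_2$ as $a\to0$, where $-e_2$ is the lowest eigenvalue of $-\frac{d^2}{ds^2}-\frac{\kappa^2}{4}$.*

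The first fact is due to Kawohl and Fridman [11]. The second is the theorem of Krejčiřík and Pratelli [13]; see [14] for finite strips and [12] for tubes. The third goes back to [9, 10] for $p=2$ and was proved for all $p$ by Baldelli and Krejčiřík [2]; see [3] for the existence of an eigenfunction. The fourth is in Duclos and Exner [7].

The contrast between the second fact and the behaviour of $\lambda_2$ is pointed out in [13]. It leads to a question which seems not to have been raised: *how fast, and through which geometric quantity, is the curvature forgotten as $p$ decreases to $1$?* We know of no asymptotic formula for $\delta_p$ when $p\neq2$.

Our lower bounds rest on a standard criterion of Barta type, in which $p'=p/(p-1)$.

**Theorem 2 (cf. [1, 15]).** *Let $V$ be a locally bounded vector field on $\Omega$ with locally bounded divergence. If $\operatorname{div}V-(p-1)|V|^{p'}\ge\lambda$ almost everywhere, then $\lambda_p(\Omega)\ge\lambda$.*

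It follows by integrating Young's inequality
$$
|\nabla u|^p\ge-V\cdot\nabla|u|^p-(p-1)|V|^{p'}|u|^p. \tag{1}
$$

We answer the question in terms of the *entropy of the curvature*
$$
\mathcal E:=\frac1a\int_\Gamma\Phi(a\kappa)\,ds,\qquad \Phi(k):=\frac{(1+k)\log(1+k)+(1-k)\log(1-k)}2 .
$$
Since $k^2/2\le\Phi(k)\le k^2$, it is finite exactly when $\kappa\in L^2$. By Theorem 10, the three kinds of strips which share the Cheeger constant $1/a$ behave in three different ways as $p\to1$. For a curved annulus, $\delta_p\sim(p-1)\,a\mathcal E/|\Gamma|$. For an infinite strip with $\kappa\in L^2$,
$$
\delta_p=\Big(\frac{2\mathcal E+o(1)}{\pi}\,(p-1)\Big)^{\frac1{2(p-1)}} . \tag{2}
$$
For an eventually straight semi-infinite strip, $\delta_p=0$ once $p$ is close enough to $1$.

Theorem 11 locates the change between this behaviour and that of the Laplacian. For a thin infinite strip and fixed $p\le2$, it gives the leading term of $\delta_p$ with its constant. The order is
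$$
a^2\quad\text{if }p>\tfrac32,\qquad \frac{a^2}{\log(1/a)}\quad\text{if }p=\tfrac32,\qquad a^{\frac{2p-1}{2p-2}}\quad\text{if }p<\tfrac32 .
$$

Two comments on related work are in order. First, a linear operator also governs the second term of $\lambda_p$ in the thin flat domains studied by Chen [4]; see also [5]. Here such a description fails when the weight of the linearised $p$-Laplacian, whose summability is studied in [6], ceases to be integrable.

Second, a weak potential on the line lowers the threshold of the $p$-Laplacian by the power $p/(p-1)$ of its strength, as shown by Ekholm, Frank and Kovařík [8]. Our exponent for $p<3/2$ is theirs with $2p-1$ in place of $p$. The reason is that the longitudinal flux is confined to a narrow channel about $\Gamma$. As $p\to1$ its profile becomes a half-disc, which produces the number $\pi$ in (2).

### 1.1 The geometrical setting

Let $\Gamma$ be a $C^{1,1}$ plane curve with unit normal $N$ and curvature $\kappa\not\equiv0$. The strip $\Omega_{\Gamma,a}$ is the image of $\{|t|<a\}$ under $(s,t)\mapsto\Gamma(s)+tN(s)$, where $s$ is arclength. As in [13], it is a *curved annulus*, an *infinite strip* or a *semi-infinite strip* according as $s$ runs over a circle, over $\mathbb R$ or over $(0,\infty)$. We always assume that the map is injective and that
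$$
k_0:=a\|\kappa\|_\infty<1 .
$$

In the proofs we dilate the strip to half-width $1$. The new arclength runs over a set $S$, and the new curvature is $k(s)=a\kappa(as)$. Put $f=1-k(s)t$. The area element on $S\times(-1,1)$ is $f\,ds\,dt$, and in the moving orthonormal frame
$$
\nabla u=(f^{-1}\partial_su,\ \partial_tu),\qquad \operatorname{div}V=f^{-1}\big(\partial_sV_1+\partial_t(fV_2)\big).
$$
Writing $\Lambda=\Lambda_p$, we have
$$
\delta_p=\sup_u\frac{-Q[u]}{\|u\|^p},\qquad Q[u]:=\iint\big(|\nabla u|^p-\Lambda|u|^p\big)f,\qquad\|u\|^p:=\iint|u|^pf .
$$
Throughout, $1<p\le2$ and $\varepsilon:=p-1$. Note that $\Lambda\to1$ as $p\to1$. The symbol $\sim$ means that the ratio tends to $1$.

## 2 The main technical results

We begin with the straight cross-section. Let $v$ be the first eigenfunction of $(-1,1)$ with $v(0)=1$. It is even and satisfies $\varepsilon|v'|^p+\Lambda v^p=\Lambda$. Since $\int|v'|^p=\Lambda\int v^p$, we get $\int_{-1}^1v^p=2/p$. The odd functions $\xi:=-v'/v$ and $W:=|\xi|^{p-2}\xi$ satisfy
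$$
W'=\Lambda+\varepsilon|W|^{p'}=\Lambda v^{-p}. \tag{3}
$$

Let $u=ve^{-\Theta}$ with $\Theta$ Lipschitz. Multiplying (3) by $fu^p$ and integrating by parts gives the identity of Picone type (cf. [1])
$$
\int_{-1}^1\big(|\nabla u|^p-\Lambda u^p\big)f\,dt=\int_{-1}^1B(\nabla\Theta)\,u^pf\,dt-k\int_{-1}^1Wu^p\,dt, \tag{4}
$$
where $B(Y):=|(0,\xi)+Y|^p-|\xi|^p-pWY_2\ge0$.

On $[0,1)$ we also use the variable $x=W/\Lambda\in[0,\infty)$. By (3),
$$
v^p=\frac{dt}{dx}=\varrho(x):=\frac1{1+c_px^{p'}},\qquad c_p:=\varepsilon\Lambda^{p'-1}=\Big(\frac{\pi/p'}{\sin(\pi/p')}\Big)^{p'} .
$$
In particular $\int_0^\infty\varrho=1$, and hence $x\varrho(x)\le1$. Moreover $1\le c_p\to1$ as $p\to1$. With $x=1+\varepsilon z$ and $\varepsilon\le\frac12$, it follows that
$$
\varrho\to\frac1{1+e^z},\qquad 1-\varrho\le Ce^z\ \ (z<0),\qquad \varrho\le\Big(1+\frac z2\Big)^{-2}\ \ (z>0). \tag{5}
$$

As in [10], our test functions are deformed in the bend and decay slowly in the ends. The deformation moves the maximum of $v$ away from the middle curve.

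**Lemma 3 (Upper bound in a bend).** *Let $\theta\in C^1_c(S)$ with $|\theta|\le k_0$. Put $u_\theta=v(\tau)$, where $\tau=\frac{t-\theta}{1-\theta}$ for $t\ge\theta$ and $\tau=\frac{t-\theta}{1+\theta}$ for $t\le\theta$. Then, uniformly in $s$ as $p\to1$,*
$$
\int_{-1}^1\big(|\nabla u_\theta|^p-\Lambda u_\theta^p\big)f\,dt=-\varepsilon\,\Psi(k,\theta)+o(\varepsilon),
$$
*where $\Psi(k,\theta):=(1+k)\log(1+\theta)+(1-k)\log(1-\theta)$. Moreover, $\sup_\theta\int_S\Psi(k,\theta)\,ds=2\mathcal E$.*

*Proof.* Consider the moments
$$
M_i:=\int_0^1(1-\tau)^i|v'(\tau)|^p\,d\tau=\Lambda\int_{-1/\varepsilon}^\infty(1-\tau)^i\varrho(1-\varrho)\,dz .
$$
We have $M_0=\Lambda/p$. By (5), $(1-\tau)/\varepsilon=\int_z^\infty\varrho\,dz'$ tends to $\log(1+e^{-z})$ and is at most $2+\max(-z,0)$. Dominated convergence gives $M_2=O(\varepsilon^2)$ and
$$
\frac{M_1}\varepsilon\to\int_{\mathbb R}\frac{e^z\log(1+e^{-z})}{(1+e^z)^2}\,dz=1 .
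$$
Since $|\partial_su_\theta|=|\theta'|(1-|\tau|)|\partial_tu_\theta|$, replacing $|\nabla u_\theta|$ by $|\partial_tu_\theta|$ causes an error $O(M_2)$.

For $t>\theta$ we have $f=1-k+k(1-\theta)(1-\tau)$. Also $\Lambda\int_0^1v^p=M_0$ and $\Lambda\int_0^1(1-\tau)v^p=\frac p2M_0-\varepsilon M_1$. The part $t>\theta$ therefore contributes
$$
\begin{aligned}
&(1-\theta)^{-\varepsilon}\big[(1-k)M_0+k(1-\theta)M_1\big]-(1-\theta)\big[(1-k)M_0+k(1-\theta)(\tfrac p2M_0-\varepsilon M_1)\big]\\
&\qquad=M_0\Big(\theta-k\,\frac{1+\theta^2}2\Big)+\varepsilon k\,\frac{1-\theta^2}2-\varepsilon(1-k)\log(1-\theta)+o(\varepsilon).
\end{aligned}
$$
The part $t<\theta$ is obtained by changing the signs of $k$ and $\theta$, so the first two terms cancel in the sum.

Finally, $\Psi(k,\theta)\le\Psi(k,k)=2\Phi(k)$ and $\Psi(k,0)=0$. The last claim follows by approximating in $L^1$ the restrictions of $k$ to compact sets. ∎

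The ends are described by the following objects.

**Definition 4.** Let $p\le3/2$, $\mu>0$ and $m:=\mu^\varepsilon$. For $y\in\mathbb R$ define $\varphi\in(-\frac\pi2,\frac\pi2)$ and $r$ by $y=r\sin\varphi$ and $r=m(\cos\varphi)^{-\varepsilon}$. Set
$$
J_\mu(y):=r\cos\varphi,\qquad \ell_\mu(y):=\max_{J\in\mathbb R}\Big\{p\mu J-\varepsilon(J^2+y^2)^{p'/2}+\varepsilon|y|^{p'}\Big\}.
$$
The *flux* and the *cost* of the decay rate $\mu$ are
$$
F(\mu):=\int_{-1}^1J_\mu(W)v^p\,dt,\qquad K(\mu):=\int_{-1}^1\ell_\mu(W)v^p\,dt .
$$

Since $r\ge\max(m,|y|)$, we have
$$
J_\mu=\mu r^{2-p'}\le\min\big(m,\ \mu|y|^{2-p'}\big). \tag{6}
$$
The equality in (6) shows that the maximum defining $\ell_\mu$ is attained at $J_\mu$, and that $J_\mu$ increases with $\mu$. Hence $0\le\ell_\mu\le p\mu J_\mu$, $\partial_\mu\ell_\mu=pJ_\mu$ and $K(\mu)=p\int_0^\mu F$.

The scaling $J_\mu(y)=mJ_1(y/m)$ gives
$$
F(\mu)=\frac{m^2}\Lambda\int_{\mathbb R}J_1(y)\,\varrho\big(m|y|/\Lambda\big)^2dy .
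$$
In polar coordinates, the area under the graph of $J_1$ is $I_p/2$, where
$$
I_p:=\int_{-\pi/2}^{\pi/2}(\cos\varphi)^{2-2p}\,d\varphi .
$$
This is finite for $p<3/2$ and tends to $\pi$ as $p\to1$. Thus $F(\mu)\le I_pm^2/(2\Lambda)$. For $p=3/2$ we have instead $J_1(y)\sim1/|y|$ at infinity. Consequently, for fixed $p$ and $\mu\to0$,
$$
F(\mu)\sim\begin{cases}\dfrac{I_p}{2\Lambda}\,\mu^{2\varepsilon},&p<\frac32,\\[2mm] \dfrac\mu\Lambda\log\dfrac1\mu,&p=\frac32,\end{cases}\qquad\qquad K(\mu)\sim\frac{p\,\mu F(\mu)}{2p-1}. \tag{7}
$$

**Lemma 5 (Upper bound in an end).** *Let $p\le3/2$, $\mu>0$ and $[R,\infty)\subset S$. There is an exponentially decaying Lipschitz function $u$ on $[R,\infty)\times[-1,1]$, with $0\le u\le v$ and $u(R,\cdot)=v$, whose contribution to $\|u\|^p$ is at most $\frac2p\big(\frac1{p\mu}+\frac1\varepsilon\big)$. Its contribution to $Q[u]$ is at most*

1. *$K(\mu)/(p\mu)$, if $k=0$ on $(R,\infty)$;*
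2. *$\frac\pi2m^2+o(\varepsilon)$ for arbitrary $k$, if $p\to1$ with $m^2/\varepsilon$ fixed.*

*Proof.* Take $\varphi$ and $r$ corresponding to $y=W(t)$. Let $\zeta$ be the even function with $\zeta(\pm1)=0$ and $\xi-\mu\zeta'=\mu\tan\varphi$. For $t>0$,
$$
0\le-\zeta'=\frac{\sin\varphi-(\sin\varphi)^{1/\varepsilon}}{\cos\varphi}\le\frac{1-\sin\varphi}{\varepsilon\cos\varphi}\le\frac1\varepsilon ,
$$
so $0\le\zeta\le1/\varepsilon$. Put $u=ve^{-\Theta}$ with $\Theta=\mu\,(s-R-\zeta(t))_+$. As $u$ is even in $t$, the curvature drops out of $\|u\|^p$, which gives the first bound. For the same reason the last term of (4) vanishes.

Where $\Theta>0$,
$$
B(\nabla\Theta)=\mu^p\big[(f^{-2}+\tan^2\varphi)^{p/2}-|\tan\varphi|^p\big]+B(0,\mu\tan\varphi-\xi).
$$
For $f=1$ this equals $r^{p'}-p\mu W\tan\varphi+\varepsilon|W|^{p'}=\ell_\mu(W)$, because $r^{p'}=\mu J_\mu+\mu W\tan\varphi$. In general, concavity of the power $p/2$ shows that the bracket is at most $\max(1,f^{-2})$ times its value at $f=1$. Let $k_1$ be the supremum of $|k|$ on $(R,\infty)$. Integrating (4) in $s$, the contribution to $Q[u]$ is at most
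$$
\frac1{p\mu}\int_{-1}^1\frac{\ell_\mu(W)\,v^p}{1-k_1|t|}\,dt .
$$
This proves the first case.

In the second case we use $\ell_\mu\le p\mu J_\mu$. The part $|t|\le2m/\Lambda$ gives at most $(1+o(1))F(\mu)\le\frac\pi2m^2+o(\varepsilon)$. Elsewhere $|W|\ge2m$ by (3), so $J_\mu(W)\le2^{2-p'}m=o(\varepsilon)$ by (6). ∎

For the lower bound we need the energy of a boundary layer, with an error that remains small relative to $k^2$. Put $P_k(t):=t-kt^2/2$.

**Lemma 6 (Energy of a boundary layer).** *For $p$ close to $1$ there is a continuous function $w$ on $[-k_0,k_0]$ such that, uniformly in $k$ as $p\to1$,*
$$
w(k)=-\frac k2\,(1+o(1)),\qquad g(k):=-w(k)-w(-k)=2\varepsilon\,\Phi(k)\,(1+o(1)), \tag{8}
$$
*and, for all $b\in(0,1)$ and $u\in C^1_c(-1,1)$,*
$$
\int_b^1\big(|u'|^p-\Lambda|u|^p\big)(1-kt)\,dt\ge\big(w(k)+\Lambda P_k(b)\big)|u(b)|^p. \tag{9}
$$

*Proof.* We construct the curved analogue of $W$ through its inverse function, which is holomorphic in $k$.

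*Step I. The inverse function.* Consider on $[0,\infty)$ the problem
$$
T'(x)=\frac{\varrho f}{f+kx\varrho},\qquad f=1-kT(x),\qquad T(\infty)=1. \tag{10}
$$
If $\varrho$ is replaced by $\varrho_0:=\mathbf 1_{[0,1]}$, the solution is $T_0=1$ for $x\ge1$ and
$$
T_0(x)=x+\frac{k(1-x^2)}{1+\sqrt{1-k^2(1-x^2)}}\qquad\text{for }x\le1 .
$$
For $k\in[-k_0,k_0]$ and $f_0=1-kT_0$, we have $f_0+kx\varrho\ge1-k_0$. Indeed, for $x\le1$ this number lies between $f_0$ and $f_0+kx=\sqrt{1-k^2(1-x^2)}$, and $|T_0|\le1$. For $x\ge1$ it lies between $1-k$ and $1$.

Since $x\varrho\le1$, there are $\eta>0$ and a connected complex neighbourhood $U$ of $[-k_0,k_0]$, both independent of $p$, such that the denominator in (10) is bounded away from zero for $k\in U$ and $|T-T_0|\le\eta$. In this region the right-hand side is holomorphic in $(k,T)$ and $C\varrho(x)$-Lipschitz in $T$. At $T=T_0$ it differs from $T_0'$ by at most $C|\varrho-\varrho_0|$.

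Now $\int\varrho=1$, and $\int|\varrho-\varrho_0|=O(\varepsilon)$ by (5). The Picard iterates starting from $T_0$ thus satisfy $|T_{i+1}-T_i|\le C^{i+1}\varepsilon/i!$. For small $\varepsilon$ they stay in the region and converge to a solution $T$ of (10). It is holomorphic in $k\in U$, and $|T-T_0|\le C\varepsilon$.

*Step II. Proof of (8).* Let $t_k:=T(0)$. As $x$ runs from $0$ to $\infty$, the function $P_k(T)-\min(x,1)f$ goes from $P_k(t_k)$ to $k/2$. Differentiating it with (10), we obtain
$$
\Xi_p(k):=\frac{k/2-P_k(t_k)}\varepsilon=-\frac1\varepsilon\int_0^1\frac{(1-\varrho)f^2}{f+kx\varrho}\,dx+\frac1\varepsilon\int_1^\infty\frac{\varrho f(f+k)}{f+kx\varrho}\,dx .
$$
By (5), these holomorphic functions are uniformly bounded in $U$. For real $k$, dominated convergence gives
$$
\Xi_p(k)\to-\int_{-\infty}^0\frac{(1-k)^2e^z\,dz}{1+(1-k)e^z}+\int_0^\infty\frac{(1-k)\,dz}{1+(1-k)e^z}=-(1-k)\log(1-k).
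$$
By Vitali's theorem the convergence holds in $C^2[-k_0,k_0]$. Also $\Xi_p(0)=0$, since $T'=\varrho$ when $k=0$. Hence $\Xi_p(k)=O(|k|)$ and $\Xi_p(k)+\Xi_p(-k)=-2\Phi(k)+o(1)k^2$. Define
$$
w(k):=-\Lambda P_k(t_k)-\varepsilon|k|^{p'}=-\frac{\Lambda k}2+\varepsilon\Lambda\,\Xi_p(k)-\varepsilon|k|^{p'}.
$$
Then (8) follows from $|k|^{p'}\le k_0^{p'-2}k^2$ and $\Phi(k)\ge k^2/2$.

*Step III. Proof of (9).* For real $k$, the function $T$ increases from $t_k$ to $1$. Define $Y$ on $[t_k,1)$ by $Y(T(x))=\Lambda x$. With $f=1-kt$, equation (10) becomes $(fY)'=f(\Lambda+\varepsilon Y^{p'})$.

If $t_k>0$, extend $Y$ to $[0,t_k]$ by
$$
Y=(\Lambda+\varepsilon|k|^{p'})\,\frac{P_k(t)-P_k(t_k)}{f}=\frac{\Lambda+\varepsilon|k|^{p'}}{2k}\Big(\frac{f(t_k)^2}f-f\Big).
$$
This extension is increasing and non-positive. Since $P_k(t_k)=\frac k2(1+o(1))$, it satisfies $|Y|\le|Y(0)|\le|k|$.

In all cases we obtain, on $[0,1)$,
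$$
(fY)'\ge f\big(\Lambda+\varepsilon|Y|^{p'}\big),\qquad fY\ge w(k)+\Lambda P_k(t).
$$
Apply (1) in one dimension with $V=Y$, multiply by $f$ and integrate over $(b,1)$. This gives (9). ∎

Each cross-section thus has an energy deficit of at most $g(k)$. The next lemma allows a flux $J$ to carry this deficit along the channel $|t|<b$.

**Lemma 7 (Lower bound for $p$ near $1$).** *Let $b\in(0,1)$. Let $\sigma$ and $J$ be bounded on $S\times(-b,b)$, with $J$ uniformly Lipschitz in $s$ and $\int_{-b}^b\sigma\,dt=g(k(s))$. Put*
$$
Z:=\Lambda P_k(t)-w(-k)-\int_{-b}^t\sigma\,dt',\qquad V:=(J,\ Z/f).
$$
*If $d\ge0$ and*
$$
\frac{\sigma-\partial_sJ}f+\varepsilon|V|^{p'}\le d\qquad\text{a.e. in }S\times(-b,b), \tag{11}
$$
*then $Q[u]\ge-d\|u\|^p$ for all $u\in C^1_c(S\times(-1,1))$. The same holds for the integrals over a subinterval of $S$, provided that $Ju$ vanishes at its ends.*

*Proof.* We have $Z(s,b)=w(k)+\Lambda P_k(b)$ and $-Z(s,-b)=w(-k)+\Lambda P_{-k}(b)$. By (9), applied with $k$ and with $-k$, the region $|t|>b$ contributes at least $\int_S[Z|u|^p]_{t=-b}^{t=b}\,ds$ to $Q[u]$.

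In the channel, $\operatorname{div}V=\Lambda+(\partial_sJ-\sigma)/f$. By (1) and (11), the channel contributes at least $-d\|u\|^p-\int_S[Z|u|^p]_{t=-b}^{t=b}\,ds$. The boundary terms cancel. ∎

**Remark 8.** If $\sigma=O(\varepsilon)$, then $Z/f$ converges uniformly to $V_0:=(P_k(t)-k/2)/f$ as $p\to1$. This is the field used in [13, Remark 9] to bound the Cheeger constant. The identity
$$
f\,(1\mp V_0)=(1\mp t)\Big(1\pm\frac k2(1\mp t)\Big)
$$
shows that $\sup_{|t|\le b}|V_0|<1$. Hence $|V|^{p'}\to0$ uniformly whenever $b$ is fixed and $\sigma,J=O(\varepsilon)$.

For fixed $p$ and small curvature we perturb the field $(0,W)$ instead. Put
$$
H(t):=\int_t^1Wv^p\,dt',\qquad n(t):=(1+|W|)^{2-p'},\qquad \|q\|_*:=\int_{-1}^1|q|\,dt+\sup_{|t|\ge1/2}|q| .
$$
The functions $v$, $H$ and $n$ are comparable to $1-|t|$, $(1-|t|)^2$ and $(1-|t|)^{2-p}$, respectively. In particular $H/v^p\le Cn$. For $j\in\mathbb R^2$ let
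$$
B^*(j):=\varepsilon|(0,W)+j|^{p'}-\varepsilon|W|^{p'}-p\,\xi j_2 .
$$
As $p'\ge2$, we have $B^*(0)=0$ and $|\nabla B^*(j)|\le C|j|/n$ for $|j|\le1$.

**Lemma 9 (Lower bound for fixed $p$).** *Let $J(s,t)$ be uniformly Lipschitz in $s$, and put*
$$
j:=\Big(J,\,-\frac{kH}{fv^p}\Big),\qquad q:=B^*(j)-\frac{\partial_sJ}f,\qquad \bar q(s):=\frac p2\int_{-1}^1q\,v^pf\,dt .
$$
*Suppose that $|k|$, $|J|/n$ and $\|q(s,\cdot)\|_*$ are bounded by a sufficiently small number $\eta$. Then*
$$
\delta_p\le\operatorname*{ess\,sup}_s\big(\bar q(s)+C\eta\|q(s,\cdot)\|_*\big).
$$
*The constant and the required smallness depend only on $p$.*

*Proof.* Let $\phi:=(fv^p)^{-1}\int_{-1}^t(q-\bar q)v^pf\,dt'$. The integral vanishes at $t=1$, so $|\phi|\le C\|q\|_*(1-|t|)\le C\|q\|_*n$. Take $V=(0,W)+j+(0,\phi)$. Using (3), $H'=-Wv^p$ and $(v^{-p})'=p\,\xi v^{-p}$, we find
$$
\operatorname{div}V-\varepsilon|V|^{p'}=\Lambda-\bar q+B^*(j)-B^*\big(j+(0,\phi)\big).
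$$
The last difference is at most $C(|j|+|\phi|)|\phi|/n\le C\eta\|q\|_*$ in modulus. Theorem 2 concludes the proof. ∎

## 3 The main results

We first fix the strip and let $p\to1$. Then we fix $p$ and let the width tend to zero.

### 3.1 The case of a fixed strip

**Theorem 10.** *Let $\Omega_{\Gamma,a}$ be as in Section 1.1.*

*(i) If it is a curved annulus, then*
$$
\lim_{p\to1}\frac{\delta_p}{p-1}=\frac1{|\Gamma|}\int_\Gamma\Phi(a\kappa)\,ds .
$$

*(ii) If it is an infinite strip, then $\delta_p>0$ for $p$ near $1$, and*
$$
\lim_{p\to1}\frac{\delta_p^{\,2(p-1)}}{p-1}=\frac2{\pi a}\int_\Gamma\Phi(a\kappa)\,ds\ \in(0,\infty].
$$

*(iii) If it is a semi-infinite strip and $\kappa$ vanishes outside a bounded set, then there is $p_0>1$ such that $\delta_p=0$ for $1<p<p_0$.*

Part (ii) requires no decay of the curvature. When the limit is finite, it determines $\delta_p$ up to a factor $e^{o(1/(p-1))}$; we do not compute this factor.

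*Proof.*

*Step I. The curved annulus.* Let $L=|\Gamma|/a$ be the length of $S$. Since $\|u_\theta\|^p\le2L$, Lemma 3 gives $\liminf\delta_p/\varepsilon\ge\mathcal E/L$.

For the converse, fix $b<1$ and let $\bar g$ be the mean of $g(k)$ over $S$. In Lemma 7 take
$$
J=\frac1{2b}\int_0^s\big(g(k)-\bar g\big)\,ds',\qquad \sigma=\partial_sJ+\frac{\bar g}{2b}f .
$$
Then $J$ is periodic, $\int_{-b}^b\sigma\,dt=g(k)$, and $\sigma,J=O(\varepsilon)$. By Remark 8, (11) holds with $d=\bar g/(2b)+o(\varepsilon)$. By (8), $\limsup\delta_p/\varepsilon\le\mathcal E/(bL)$. Letting $b\to1$ proves (i).

*Step II. The infinite strip: the test function.* Fix $0<\gamma<2\mathcal E/\pi$. Choose $\theta$, supported in some interval $(-R,R)$, with $\int\Psi(k,\theta)\,ds>\pi\gamma$. Let $m^2=\gamma\varepsilon$ and $\mu=m^{1/\varepsilon}$. Take $u=u_\theta$ for $|s|\le R$, and continue it to both sides by Lemma 5. For small $\varepsilon$,
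$$
Q[u]\le-\varepsilon\int\Psi(k,\theta)\,ds+\pi\gamma\varepsilon+o(\varepsilon)\le-c\,\varepsilon,\qquad\|u\|^p\le\frac C\mu ,
$$
with $c,C>0$ independent of $p$. Hence $\delta_p\ge c\varepsilon\mu/C>0$ and
$$
\delta_p^{2\varepsilon}\ge(c\varepsilon/C)^{2\varepsilon}m^2=\gamma\varepsilon\,(1+o(1)).
$$
Thus $\liminf\delta_p^{2\varepsilon}/\varepsilon\ge2\mathcal E/\pi$. This also settles the case $\mathcal E=\infty$.

*Step III. The infinite strip: the vector field.* Let $\mathcal E<\infty$, fix $\gamma>2\mathcal E/\pi$, and put $m^2=\gamma\varepsilon$. By (8), for small $\varepsilon$ we have $g\ge0$ and $\int g(k)\,ds\le\pi m^2$. Therefore
$$
A(s):=-1+\frac2{\pi m^2}\int_{-\infty}^sg(k)\,ds'
$$
takes values in $[-1,1]$. The set $\Sigma:=\{|k|>\varepsilon\}$ has measure at most $\varepsilon^{-2}\int k^2$. We apply Lemma 7 with $b=m$ and
$$
\sigma=A'(s)\sqrt{m^2-t^2},\qquad J=A(s)\sqrt{m^2-t^2}+2^{1-p'}\big|\Sigma\cap(-\infty,s)\big| .
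$$
Then $\int_{-m}^m\sigma\,dt=g(k)$ and $\sigma-\partial_sJ=-2^{1-p'}\mathbf 1_\Sigma$. The last term of $J$ is $o(m)$, and
$$
|Z|\le\Lambda|P_k(t)|+|w(-k)|+g(k).
$$

If $s\in\Sigma$, then $|V|\le k_0/2+o(1)\le1/2$ by (8). As $f\le2$, the left-hand side of (11) is non-positive there.

If $s\notin\Sigma$, then $|Z|/f\le|t|+o(m)$ and $|J|\le\sqrt{m^2-t^2}+o(m)$, uniformly. Hence $|V|\le m+o(m)$.

So (11) holds with $d=(m+o(m))^{1/\varepsilon}$, which gives $\delta_p^{2\varepsilon}\le\gamma\varepsilon(1+o(1))$. This completes (ii).

*Step IV. The semi-infinite strip.* The strip contains arbitrarily long rectangles of full width, so $\delta_p\ge0$. Suppose that $k=0$ for $s>R$. That part contributes non-negatively to $Q[u]$, by the definition of $\Lambda$.

On $(0,R)$ use Lemma 7 with
$$
b=\tfrac12,\qquad\sigma=g(k),\qquad J=-\int_s^R\big(g(k)+\varepsilon\big)\,ds' .
$$
Here $u$ vanishes at $s=0$ and $J$ vanishes at $s=R$. By Remark 8, the left-hand side of (11) is $-\varepsilon/f+o(\varepsilon)$, which is negative for small $\varepsilon$. Hence $Q\ge0$, and $\delta_p=0$. ∎

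### 3.2 The case of a thin strip

Define
$$
\omega:=|v'|^{p-2}v^2=|W|^{2-p'}v^p,\qquad \alpha_p:=\int_{-1}^1\omega\,dt,\qquad \beta_p:=\frac{p^2}{4(p-1)}\int_{-1}^1\frac{H^2}\omega\,dt .
$$
The weight $\omega$ is comparable to $|t|^{2-p'}(1-|t|)^2$. Thus $0<\beta_p<\infty$, while $\alpha_p$ is finite if and only if $p>3/2$.

**Theorem 11.** *Let $\Gamma$ be an infinite curve as in Section 1.1 whose curvature has compact support. Fix $p\in(1,2]$ and let $a\to0$.*

*(i) If $p>3/2$, then $\delta_p\sim e_p\,a^2$, where $-e_p<0$ is the lowest eigenvalue of*
$$
-\alpha_p\frac{d^2}{ds^2}-\beta_p\kappa^2\qquad\text{in }L^2(\mathbb R).
$$

*(ii) If $p=3/2$, then*
$$
\delta_p\sim\frac{\Lambda_p}{4\log(1/a)}\Big(\beta_p\,a\int_\Gamma\kappa^2\Big)^2 .
$$

*(iii) If $p<3/2$, then*
$$
\delta_p\sim\frac{p(p-1)}{2p-1}\Big(\frac{2\Lambda_p}{pI_p}\Big)^{\frac1{2p-2}}\Big(\beta_p\,a\int_\Gamma\kappa^2\Big)^{\frac{2p-1}{2p-2}} .
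$$

*Proof.* Let $\kappa$ be supported in $(-R,R)$, and recall that $k(s)=a\kappa(as)$. Constants may now depend on $p$ and $\Gamma$.

In case (i), let $\psi>0$ be the ground state of the operator in the statement. It exists because a non-trivial potential well on the line always has a negative eigenvalue. It is exponential outside $(-R,R)$, so $\nu:=-\frac2p\psi'/\psi$ is bounded and Lipschitz.

*Step I. Two expansions.* Let $\chi$ be the odd Lipschitz function with $\chi'=H/(\varepsilon\omega)$. Both $\omega\chi^2$ and $\omega\chi'^2$ are bounded. For $\theta\in C_c^1(-R,R)$, consider in case (i)
$$
u=ve^{-\Theta},\qquad\Theta=-\tfrac2p\log\psi(as)-a\,\theta(as)\chi(t).
$$
For $t\ne0$ we have
$$
v^pB(Y)=\tfrac p2\,\omega\,(Y_1^2+\varepsilon Y_2^2)+o(|Y|^2)\quad\text{as }Y\to0,\qquad v^pB(Y)\le C\omega|Y|^2 .
$$
The inequality follows from Taylor's formula when $|Y|\le|\xi|/2$, and from $B(Y)\le C|Y|^p$ and $p\le2$ otherwise. After an integration by parts, the last term of (4) equals $pk\int H\,\partial_t\Theta\,e^{-p\Theta}dt$. Changing $s$ to $s/a$ and using dominated convergence, we get
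$$
\frac{Q[u]}a\to\frac2p\int\Big(\alpha_p\psi'^2+\beta_p(\theta^2-2\theta\kappa)\psi^2\Big)ds,\qquad a\|u\|^p\to\frac2p\int\psi^2ds . \tag{12}
$$
For $p\le3/2$, we use the same function with $\psi\equiv1$, on $|s|\le R/a$ only. The computation is unchanged, except that the term containing $\alpha_p$ is absent.

Similarly, for each $t\neq0$ we have $B^*(j)=\frac p2|W|^{p'-2}(j_1^2+j_2^2/\varepsilon)+o(|j|^2)$, and $B^*(j)\le C|j|^2/n$ for $|j|\le1$. Let $j$ be as in Lemma 9 with $|J|\le Can$. Dominated convergence gives, uniformly in $s$,
$$
\frac p2\int_{-1}^1B^*(j)\,v^pf\,dt=\frac{p^2}4\int_{-1}^1\frac{(Jv^p)^2}\omega\,dt+\beta_pk^2+o(a^2). \tag{13}
$$

*Step II. The case $p>3/2$.* Letting $\theta\to\kappa$ in $L^2$ in (12), we get $\liminf\delta_p/a^2\ge e_p$.

Conversely, fix $L>0$ and let $\omega_L:=\min(\omega,Lv^p)$. Apply Lemma 9 with $J=a\,\nu(as)\,\omega_L/v^p$. Then $|J|\le C_Lan$ and $\|q\|_*=O(a^2)$, so we may take $\eta=O(a)$. We use (13), together with $\omega_L^2/\omega\le\omega_L$ and $\frac{p^2}4\nu^2-\frac p2\nu'=\psi''/\psi$. This gives
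$$
\frac{\bar q}{a^2}\le\frac{\psi''}\psi\int\omega_L+\beta_p\kappa^2+o(1)=e_p-\frac{\psi''}\psi\int(\omega-\omega_L)+o(1),
$$
where $\psi$ and $\kappa$ are evaluated at $as$. Since $\psi''/\psi$ is bounded, letting $a\to0$ and then $L\to\infty$ proves (i).

*Step III. The case $p\le3/2$: the test function.* Put $G:=\frac2p\beta_p\,a\int\kappa^2$, and define $\mu$ by $2F(\mu)=G$. By (7), $\mu=o(a)$.

Fix a small $\iota>0$. By Step I, we can choose $\theta$ so that the part $|s|\le R/a$ contributes at most $-(1-\iota)G$ to $Q[u]$ for small $a$. Continue $u$ to both sides by Lemma 5. Then
$$
Q[u]\le-2(1-\iota)F(\mu)+\frac{2K(\mu)}{p\mu},\qquad\|u\|^p\le\frac Ca+\frac4{p^2\mu}\sim\frac4{p^2\mu}.
$$
By (7), the first bound is negative if $\iota$ is small. As $\iota$ is arbitrary,
$$
\delta_p\ge(1+o(1))D(\mu),\qquad D(\mu):=\frac p2\big(p\mu F(\mu)-K(\mu)\big)\sim\frac{p^2\varepsilon}{2p-1}\,\mu F(\mu). \tag{14}
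$$

*Step IV. The case $p\le3/2$: the vector field.* Fix $\iota>0$, and now define $\mu$ by $2F(\mu)=G+2R\iota a$. By (7), $\mu=o(a)$ and $a=o(m)$. By (6),
$$
J_\mu(W)\le Cmn,\qquad\|J_\mu(W)\|_*\le C\big(F(\mu)+\mu\big)\le Ca .
$$
Let $A$ increase from $-1$ to $1$ according to
$$
F(\mu)A'=\tfrac2p\beta_pk^2+\iota a^2\,\mathbf 1_{\{|s|<R/a\}},
$$
so that $A'=O(a)$. We apply Lemma 9 with $J=A(s)J_\mu(W)$.

For $|s|>R/a$ we have $k=0$ and $A=\pm1$. Hence $q=p\mu J_\mu(W)-\ell_\mu(W)$. This gives $\bar q=D(\mu)$ and $\|q\|_*\le C\mu a\le CD(\mu)$.

For $|s|<R/a$ we have $|j_2|\le Ca\le m\le r$. Therefore, by (6),
$$
0\le B^*(j)-B^*(0,j_2)\le\tfrac p2J_\mu^2\,(r+|j_2|)^{p'-2}\le C\mu J_\mu .
$$
The norm $\|\cdot\|_*$ of the right-hand side is $o(a^2)$. Applying (13) to $(0,j_2)$, we find
$$
\bar q=\beta_pk^2-\tfrac p2A'F(\mu)+o(a^2)=-\tfrac p2\,\iota a^2+o(a^2),\qquad\|q\|_*=O(a^2).
$$
Lemma 9 thus applies with $\eta=Cm\to0$, and it gives $\delta_p\le(1+o(1))D(\mu)$.

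*Step V. Conclusion.* By (7), the ratio of the bounds in Steps III and IV tends to $1$ when $a\to0$ and then $\iota\to0$. Hence $\delta_p\sim\frac{p^2\varepsilon}{2(2p-1)}\mu G$, where $2F(\mu)=G$. Inverting (7) gives
$$
\mu\sim\Big(\frac{\Lambda G}{I_p}\Big)^{\frac1{2\varepsilon}}\quad\text{if }p<\tfrac32,\qquad\mu\sim\frac{\Lambda G}{2\log(1/a)}\quad\text{if }p=\tfrac32 .
$$
Substituting the value of $G$ yields (iii) and (ii). ∎

## 4 Solvable models

For curves made of circular arcs and half-lines, the entropy is elementary.

### 4.1 Annuli

Since $\Lambda_p=\varepsilon^{-\varepsilon}(1+O(\varepsilon^2))$, Theorem 10 (i) can be written as
$$
\lambda_p(\Omega_{\Gamma,a})=\frac1a\Big[1+\varepsilon\log\frac1{a\varepsilon}-\frac\varepsilon{|\Gamma|}\int_\Gamma\Phi(a\kappa)\,ds+o(\varepsilon)\Big].
$$
Thus the independence of the curvature found in [13] extends to the second term and fails at the third.

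For the round annulus with radii $R_1<R_2$, let $x_i=R_i/(R_1+R_2)$ be the shares of the two circles in the perimeter. Then
$$
\lambda_p=\frac2{R_2-R_1}\Big[1+\varepsilon\log\frac1{\varepsilon(R_2-R_1)}-\varepsilon\,(x_1\log x_1+x_2\log x_2)+o(\varepsilon)\Big].
$$
The function $\Phi$ is even and strictly convex, and $\int_\Gamma\kappa=\pm2\pi$. By Jensen's inequality, the round annulus is the unique maximiser of the third term among curved annuli of given length and width.

### 4.2 Circular bends

Let $\Gamma$ consist of two half-lines joined tangentially by an arc of radius $\rho>a$ and angle $\vartheta\le\pi$. Then $\mathcal E=\vartheta\,\frac\rho a\,\Phi(a/\rho)$. For a right angle with $\rho=2a$, formula (2) reads
$$
\delta_p=\big((\gamma+o(1))(p-1)\big)^{\frac1{2(p-1)}},\qquad\gamma=\tfrac32\log3-2\log2\approx0.2616 .
$$
If one arm is cut off, however far from the bend, Theorem 10 (iii) shows that the gap closes completely for $p$ sufficiently near $1$.

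In the thin limit, $p=2$ gives $v=\cos(\pi t/2)$, $\omega=v^2$ and $H=v^2/2$. Hence $\alpha_2=1$ and $\beta_2=1/4$, and Theorem 11 (i) reduces to the law of Duclos and Exner. For $p<3/2$, the leading term depends on the bend only through $a\int\kappa^2=\vartheta a/\rho$. It is a multiple of $(\vartheta a/\rho)^3$ for $p=5/4$, and of $(\vartheta a/\rho)^6$ for $p=11/10$.
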